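\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}

\title{Relay SPIDER - Near-Optimal Communication for Distributed Nonconvex Optimization on Shuffled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth nonconvex finite-sum minimization with a server and $N$ workers that hold $n$ samples each. Parallel Restarted SPIDER reaches squared gradient norm $\epsilon$ in $O(\epsilon^{-1})$ communication rounds, with an optimal number of gradient evaluations. Later methods need fewer rounds if the local Hessians are uniformly similar, but in high dimension this can fail however the data are split. We assume only that the samples are split at random, which includes i.i.d.\ data. We propose Relay SPIDER, which keeps the optimal computation complexity and needs
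\[
O\left(1+\frac{1}{\sqrt n\,\epsilon}+\min\left\{\frac1\epsilon,\ \frac{1}{n\epsilon^2},\ \frac{1}{(Nn)^{1/3}\epsilon^{4/3}}\right\}\right)
\]
rounds in every dimension. We then prove that this expression is optimal up to logarithmic factors, for all $N\ge2$, $n$ and $\epsilon$. The lower bound applies to every randomized algorithm with polynomially many oracle calls, even with messages of unlimited size. Thus, up to logarithms, shuffling the data breaks the $\epsilon^{-1}$ barrier exactly when $n\gg1$ and $Nn\gg\epsilon^{-1}$.
\end{abstract}

\section{Introduction}
When a training set is spread over many machines, synchronization often costs more than arithmetic. An algorithm should therefore use few communication rounds without wasting gradient evaluations. For nonconvex finite sums, Sharma et al.\ \cite{prspider} proposed Parallel Restarted SPIDER (PR-SPIDER). It uses $O(\epsilon^{-1})$ rounds and $O(Nn+\sqrt{Nn}\,\epsilon^{-1})$ gradient evaluations, whether or not the workers have identically distributed data.

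In a cluster, the data are usually shuffled before they are distributed. One expects a worker to be able to take many useful steps alone, because its samples represent the whole set. The difficulty is that the iterates depend on the samples that produced them, so a sample that has been used need no longer be representative. We determine how many rounds shuffling saves in the worst case.

\subsection{Problem}
There are $M=Nn$ differentiable sample functions $f_1,\dots,f_M:\R^d\to\R$, where $N\ge2$. A \emph{placement} partitions them among the $N$ workers (nodes), $n$ to each. We consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)\triangleq\frac1M\sum_{j=1}^M f_j(x).
\end{equation}
We measure performance as in \cite{prspider}.

\begin{defn}[$\epsilon$-First-order stationary ($\epsilon$-FoS) point]
Local outputs $x_1,\dots,x_N$ with mean $\bar x$ form an $\epsilon$-FoS point if $\E\|\nabla f(\bar x)\|^2+\frac1N\sum_i\E\|x_i-\bar x\|^2\le\epsilon$. The expectation is over the algorithm and the placement.
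\end{defn}

\begin{defn}[Computation Complexity]
An incremental first-order oracle (IFO) call gives a node the pair $(f_j(x),\nabla f_j(x))$ for a point $x$ and a sample $j$ that it holds. We count the expected number of calls over all nodes.
\end{defn}

\begin{defn}[Communication Complexity]
In a round, every worker may send one vector to the server and receive one back. We count rounds.
\end{defn}

With $L$ the smoothness constant and $\Delta$ the initial gap, our bounds are stated through
\begin{equation}\label{eq:Rstar}
T=\frac{L\Delta}{\epsilon},\qquad
R^*=1+\frac{T}{\sqrt n}+\min\left\{T,\ \frac{T^2}{n},\ \frac{T^{4/3}}{M^{1/3}}\right\}.
\end{equation}

\subsection{Related Work}
\subsubsection{Variance Reduction}
SPIDER \cite{spider}, which uses the recursive estimator of \cite{sarah}, solves \eqref{eq:problem} with $O(M+\sqrt M\,T)$ IFO calls. This is optimal among randomized algorithms \cite{peng}. PR-SPIDER attains it in $O(T)$ rounds. For worst-case heterogeneous nodes, zero-respecting methods need $\Omega(T)$ rounds \cite{patel}. To save rounds, one therefore needs some relation between the nodes.

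\subsubsection{Local Methods under Hessian Similarity}
The usual relation is that each local Hessian is everywhere within $\delta$ of the global one. BVR-L-SGD \cite{murata}, CE-LSGD \cite{patel} and more recent analyses \cite{jiang,tovmasyan} have round complexities that contain the term $\delta\Delta/\epsilon$.

Shuffling does not make $\delta$ small. Take the $L$-smooth functions $f_j(x)=\frac L2\cos(x_0+x_j)$ on $\R^{M+1}$, and any node of any placement. Set $x_0=0$, set $x_j=0$ for the samples of that node, and set $x_j=\pi$ for the others. The local and global second derivatives in $x_0$ then differ by $L(1-1/N)\ge L/2$. So in the worst case these results give only $O(T)$ rounds on shuffled data.

Murata and Suzuki \cite{murata} suggest in a footnote that for i.i.d.\ data one can apply concentration along the optimization path and take $\delta=\widetilde O(L/\sqrt n)$. Our lower bound shows that the resulting rate $T/\sqrt n$ cannot hold in general without some dependence on the dimension.

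\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline
Reference & Data & Rounds & IFO Complexity\\\hline
PR-SPIDER \cite{prspider} & arbitrary & $O(T)$ & $O(M+\sqrt M T)$\\
BVR-L-SGD \cite{murata} & $\delta$-similar & $O(1+\delta T/L)$ & depends on the local budget\\
Theorem \ref{thm:upper} & shuffled & $O(R^*)$ & $O(M+\sqrt M T)$\\
Theorem \ref{thm:lower} & shuffled & $\widetilde\Omega(R^*)$ & any polynomial in $M,T$\\\hline
\end{tabular}
\caption{Cost of reaching an $\epsilon$-FoS point. The second row assumes a large local budget. On shuffled data $\delta$ can be of order $L$.}
\end{table}

\subsubsection{Randomly Allocated Data}
Distributed SVRG \cite{lee} passes the iterate from node to node and feeds it unused random samples. It treats convex problems and stores extra copies of some samples. Shamir \cite{shamir} analyzes a plain random partition for least squares. We know of no earlier dimension-free improvement over $O(T)$ rounds for randomly partitioned nonconvex sums.

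\subsection{Contributions}
\begin{itemize}
\item Relay SPIDER reaches an $\epsilon$-FoS point in $O(R^*)$ rounds. Every node makes $O(n+\sqrt{n/N}\,T)$ IFO calls, as in PR-SPIDER, and no sample is moved or copied. We always have $R^*\le3T$. For example, if $M=T^2$ and $n\ge N$, the number of rounds drops from $T$ to $O(\min\{N,T^{2/3}\})$.
\item Every randomized algorithm with $R$ rounds and at most $Q$ calls per node between rounds satisfies $R+1=\Omega(R^*/\ln^4(3MTQ))$. The exponents $2$ and $4/3$ in \eqref{eq:Rstar} therefore belong to the problem itself.
\item The main tool is a smooth objective that forces the iterate to record which samples produced it. The objective then uses this record to withhold information from the node that is making progress.
\end{itemize}
The algorithm combines the rotating leader of \cite{lee} with a two-level recursive estimator as in \cite{murata}. The lower bound uses chains and random rotations \cite{woodworth,carmon}, Nesterov's path Laplacian \cite{nesterov}, and a halving argument \cite{littlestone}. Spreading a hidden direction over many samples appears in \cite{peng}. Identifying samples and then disabling them is an idea from adaptive data analysis \cite{hardt,steinke}.

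\subsection{Paper Organization}
Section \ref{sec:upper} presents and analyzes the algorithm. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Notations and Assumptions}
We write $[k]=\{1,\dots,k\}$ and use Euclidean norms. $P_K$ is the projection onto a closed convex set $K$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The letter $C$ denotes a universal constant whose value may change. We take $T\ge1$ and assume the following.
\begin{itemize}
\item[(A1)] \textbf{Mean-squared smoothness:} $\frac1M\sum_j\|\nabla f_j(x)-\nabla f_j(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
\item[(A2)] \textbf{Initial gap:} all nodes know a point $x^0$ with $f(x^0)-\inf f\le\Delta$.
\item[(A3)] \textbf{Shuffled data:} the placement is uniformly random.
\end{itemize}
The node-wise smoothness condition of \cite{prspider} implies (A1). If the samples are i.i.d., then (A3) holds conditionally on the pooled data set.

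\section{Relay SPIDER - Finite Sum Case}\label{sec:upper}
\subsection{Proposed Algorithm}
Algorithm \ref{alg} has $S$ epochs. In each epoch, all nodes first update a global SPIDER estimator. One node, the \emph{leader}, then takes $I$ steps alone.

The leader imitates uniform sampling from all $M$ functions. Let $\mathcal U$ be the set of samples drawn so far by all leaders, and let $\mathcal U_i$ be the part held by node $i$. A \emph{draw} at node $i$ has three possible outcomes:
\begin{itemize}
\item with probability $1-|\mathcal U|/M$, a uniformly random local sample outside $\mathcal U$, which then joins $\mathcal U$;
\item with probability $|\mathcal U_i|/M$, a uniformly random element of $\mathcal U_i$;
\item otherwise nothing, which contributes zero to the sum in step \ref{step:local}.
\end{itemize}
Evaluating a sample for the global estimator does not add it to $\mathcal U$.

We call $(I,S)$ \emph{admissible} if
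\begin{equation}\label{eq:adm}
I=1,\qquad\text{or}\qquad SI^2\le n,\qquad\text{or}\qquad I^2\le n\ \text{ and }\ SI^4\le M.
\end{equation}
The leader of epoch $s$ is $i_s=1+\lfloor s/\lfloor n/I^2\rfloor\rfloor$ if $I\ge2$, and $i_s=1$ if $I=1$.

\begin{algorithm}[h]
\caption{Relay SPIDER}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, admissible $(I,S)$, $\gamma=1/(4L)$, $p=I/\sqrt M$, $m=\lceil1/p\rceil$
\For{$s=0$ to $S-1$}
\If{$s \bmod m=0$}
\State $v^s=\nabla f(x^s)$ \Comment{all nodes}
\Else
\State Every node puts each of its samples into $J_s$ independently with probability $p$
\State $v^s=v^{s-1}+\frac1{pM}\sum_{j\in J_s}[\nabla f_j(x^s)-\nabla f_j(x^{s-1})]$
\EndIf
\State $x^s_0=x^s$,\quad $v^s_0=v^s$,\quad $x^s_1=x^s_0-\gamma v^s_0$
\For{$t=1$ to $I-1$} \Comment{node $i_s$ only}
\State Make $I$ draws $j$ and set $v^s_t=v^s_{t-1}+\frac1I\sum_j[\nabla f_j(x^s_t)-\nabla f_j(x^s_{t-1})]$\label{step:local}
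\State $x^s_{t+1}=x^s_t-\gamma v^s_t$
\EndFor
\State Broadcast $x^{s+1}=x^s_I$ and the integer $|\mathcal U|$
\EndFor
\State \textbf{Return} $\hat x=x^s_t$ at all nodes, with $(s,t)$ uniform over $0\le s<S$, $0\le t<I$
\end{algorithmic}
\end{algorithm}

\subsubsection*{Organization of the Proof}
Lemma \ref{lem:draw} gives the law of a draw. Lemma \ref{lem:error} uses it to bound the estimation error. Theorem \ref{thm:upper} combines this bound with a descent inequality and a choice of $(I,S)$.

\subsection{Preliminaries}
Let $\mathcal O_s$ be the set of samples drawn before epoch $s$ by nodes other than $i_s$. The \emph{history} consists of the sets $J_s\subseteq[M]$ and the outcomes of the draws made so far. It determines the iterates, and it does not record where the elements of $J_s$ are stored.

\begin{lemma}[Law of a Draw]\label{lem:draw}
Let $(I,S)$ be admissible. Then $i_s\le N$, no node makes more than $n$ draws, and $|\mathcal O_s|\le M/I^2$. Given the history, a draw in epoch $s$ returns each $j\notin\mathcal O_s$ with probability $1/M$, and otherwise returns nothing.
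\end{lemma}
\begin{proof}See Appendix \ref{app:draw}.\end{proof}

The local estimator is biased, because the leader cannot evaluate the samples in $\mathcal O_s$. The condition $SI^4\le M$ keeps this bias small, and it is the source of the exponent $4/3$.

\begin{lemma}[Gradient Estimate Error]\label{lem:error}
For admissible $(I,S)$, with sums over $0\le s<S$ and $0\le t<I$,
\[
\sum_{s,t}\E\|v^s_t-\nabla f(x^s_t)\|^2\le9L^2\sum_{s,t}\E\|x^s_{t+1}-x^s_t\|^2 .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:error}.\end{proof}

\subsection{Convergence Analysis}
\begin{theorem}[Convergence]\label{thm:upper}
Assume (A1)--(A3) and set
\[
I=\max\left\{1,\left\lfloor\min\left\{T,\ \sqrt n,\ \max\left\{\frac n{9T},\Big(\frac M{9T}\Big)^{1/3}\right\}\right\}\right\rfloor\right\},\qquad S=\left\lceil\frac{8T}I\right\rceil .
\]
Then Algorithm \ref{alg} returns an $\epsilon$-FoS point. It uses $O(R^*)$ rounds, and each node makes at most $3n+24\sqrt{n/N}\,T$ IFO calls in expectation.
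\end{theorem}
\begin{proof}Appendix \ref{app:upper} proves admissibility and accuracy. The two costs are computed next.\end{proof}

\subsection{Sample Complexity}
We have $(S-1)p\le8T/\sqrt M$. A node spends at most $n(1+(S-1)p)$ calls on full gradients, an expected $2pn(S-1)$ on the sets $J_s$, and $2n$ as a leader. The sum is at most $3n+24nT/\sqrt M$. Over all nodes this gives $3M+24\sqrt M\,T$. No node makes more than $2n$ calls between two rounds.

\subsection{Communication Complexity}
An epoch takes at most three rounds, one each for $v^s$, $x^{s+1}$ and $|\mathcal U|$. The output takes one more. Since $\max\{1,\lfloor a\rfloor\}\ge\frac12\max\{1,a\}$,
\[
S\le1+16\min\left\{T,\ \max\left\{1,\ \frac T{\sqrt n},\ \min\left\{\frac{9T^2}n,\frac{9^{1/3}T^{4/3}}{M^{1/3}}\right\}\right\}\right\}=O(R^*).
\]

\section{Lower Bound - Finite Sum Case}\label{sec:lower}
\subsection{Algorithm Class}
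An \emph{$(R,Q)$-algorithm} has $R+1$ local phases separated by $R$ rounds. In each phase, each node makes at most $Q\ge1$ IFO calls, at points and local samples chosen adaptively. In each round the nodes may share everything they know. They know the placement and have shared randomness, and the output $\hat x$ may depend on all oracle answers. The algorithm \emph{succeeds} if $\E\|\nabla f(\hat x)\|^2\le\epsilon$ for all instances satisfying (A1)--(A3), in all dimensions. We set
\[
\rho=3(R+1),\qquad D=\rho Q,\qquad\lambda=\ln(MD).
\]

\subsubsection*{Organization of the Proof}
We define a game on a tree, in which moving down an edge requires naming some samples. Lemma \ref{lem:embed} turns any such game into an optimization problem. Lemma \ref{lem:cut} describes what $R$ rounds can achieve in the game, and Lemma \ref{lem:rules} gives three trees that are too deep for $R$ rounds.

\subsection{Preliminaries}
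Put $\nu(k)=1+\lfloor448\ln k\rfloor$, so that $\nu(1)=1$.

\begin{defn}[Rule]
A \emph{rule} of depth $H$ and sparsity $\kappa$ is a tree of words, built from the empty word as follows. To each word $w$ of length less than $H$ it assigns an integer $k\ge1$ and $k'=k\nu(k)$ disjoint sets $A_1,\dots,A_{k'}\subseteq[M]$ of a common size $a\ge M/\kappa$. All of these may depend on $w$, and $A(w)$ denotes the union of the sets.

A \emph{grouping} $\phi$ is a partition of $[k']$ into $k$ cells of size $\nu(k)$. For a cell $G$, let $A_G=\bigcup_{c\in G}A_c$. The children of $w$ are obtained by appending a letter $(\phi,B)$, where the \emph{block} $B$ contains exactly one sample from $A_G$ for each $G\in\phi$.
\end{defn}

So each letter names $k$ distinct samples of $A(w)$. The groupings matter only in the proof of Lemma \ref{lem:embed}.

A \emph{hint} is a pair $(w,j)$ with $j\in A(w)$. Given a set $\cS$ of hints, the empty word is \emph{open}, and the child $w(\phi,B)$ is open if $(w,j)\in\cS$ for all $j\in B$.

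Fix a placement and let $\cS_0=\emptyset$. Obtain $\cS_{r,i}$ from $\cS_{r-1}$ by repeatedly adding every hint $(w,j)$ for which $w$ is open and node $i$ holds $j$. Let $\cS_r=\bigcup_i\cS_{r,i}$. The rule \emph{defeats $R$ rounds} if, for every placement, no word of length $H$ is open under $\cS_{R+1}$.

\begin{lemma}[Embedding]\label{lem:embed}
There is a universal $C$ with the following property. If a rule of depth $H$ and sparsity $\kappa$ defeats $R$ rounds and $T\ge C\sqrt\kappa\,H\lambda$, then no $(R,Q)$-algorithm succeeds.
\end{lemma}
\begin{proof}See Appendix \ref{app:embed}.\end{proof}

\begin{lemma}[Open Words]\label{lem:cut}
A word that is open under $\cS_{R+1}$ can be cut into at most $\rho$ intervals, each of which is a single letter or has all its blocks inside one node.
\end{lemma}
\begin{proof}See Appendix \ref{app:cut}.\end{proof}

\begin{lemma}[Three Rules]\label{lem:rules}
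There are rules that defeat $R$ rounds, have depth $H\le C\rho\lambda$, and have sparsity
\begin{itemize}
\item[(a)] $\kappa=4n$;
\item[(b)] $\kappa=7\max\{\frac32n,\sqrt{M\rho}\}/\rho$, if $M\ge144\rho$;
\item[(c)] $\kappa=7$, if $M<144\rho$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{app:rules}.\end{proof}

Rule (b) mirrors the bias in Lemma \ref{lem:draw}. It first makes the algorithm name many samples, and then places all further information on those samples alone.

\subsection{Communication Complexity}
\begin{theorem}[Lower Bound]\label{thm:lower}
For all $N\ge2$, $n\ge1$ and $T\ge1$, every successful $(R,Q)$-algorithm satisfies
\[
R+1\ge\frac{R^*}{C\ln^4(3MTQ)} .
\]
\end{theorem}
\begin{proof}
Since $R^*\le3T$, we may assume $R+1\le T$, so that $\lambda\le\ln(3MTQ)$. By Lemmas \ref{lem:embed} and \ref{lem:rules}, the number $T'=T/(C\lambda^2)$ satisfies
\[
T'\le\rho\sqrt n\qquad\text{and}\qquad T'\le\max\{\rho,\ \sqrt{n\rho},\ \rho^{3/4}M^{1/4}\}.
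\]
Hence $\rho\ge T'/\sqrt n$ and $\rho\ge\min\{T',T'^2/n,T'^{4/3}/M^{1/3}\}$. Together with $\rho\ge1$, this gives $\rho\ge R^*/(C\lambda^4)$.
\end{proof}

Relay SPIDER is an $(R,2n)$-algorithm, so Theorems \ref{thm:upper} and \ref{thm:lower} match up to a factor $O(\ln^4(MT))$.

\section{Conclusion}\label{sec:concl}
On shuffled data, the $O(T)$ rounds of PR-SPIDER can be reduced to $O(R^*)$ with the same order of computation at every node. No algorithm with polynomially many oracle calls can improve on this by more than logarithmic factors.

The gain relies on (A3), and it concerns the finite-sum problem only. The leaders work one after another, so their $O(TI)$ calls are not parallelized. The lower bound uses a very large dimension and the pooled form of (A1). The optimal number of rounds in moderate dimension, or when every sample is $L$-smooth, remains open.

\begin{thebibliography}{99}
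\small
\bibitem{prspider} P. Sharma, S. Kafle, P. Khanduri, S. Bulusu, K. Rajawat, and P. K. Varshney, ``Parallel Restarted SPIDER - Communication efficient distributed nonconvex optimization with optimal computation complexity,'' arXiv, 2019.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' NeurIPS, 2018.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v c, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' ICML, 2017.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' NeurIPS, 2022.
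\bibitem{murata} T. Murata and T. Suzuki, ``Bias-variance reduced local SGD for less heterogeneous federated learning,'' ICML, 2021.
\bibitem{jiang} X. Jiang, A. Rodomanov, and S. U. Stich, ``Non-convex federated optimization under cost-aware client selection,'' arXiv:2512.05327, 2025.
\bibitem{tovmasyan} Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richt\'arik, and S. U. Stich, ``SCAFFOLD under Hessian similarity: Sharp convergence rates,'' arXiv:2610.35663, 2026.
\bibitem{lee} J. D. Lee, Q. Lin, T. Ma, and T. Yang, ``Distributed stochastic variance reduced gradient methods by sampling extra data with replacement,'' JMLR, 2017.
\bibitem{shamir} O. Shamir, ``Without-replacement sampling for stochastic gradient methods,'' NeurIPS, 2016.
\bibitem{woodworth} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' NeurIPS, 2016.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' Mathematical Programming, 2020.
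\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' Machine Learning, 1988.
\bibitem{hardt} M. Hardt and J. Ullman, ``Preventing false discovery in interactive data analysis is hard,'' FOCS, 2014.
\bibitem{steinke} T. Steinke and J. Ullman, ``Interactive fingerprinting codes and the hardness of preventing false discovery,'' COLT, 2015.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' JASA, 1963.
\end{thebibliography}

\appendix
\section{Upper Bound}
\subsection{Proof of Lemma \ref{lem:draw}}\label{app:draw}
If $I=1$ there are no draws, so let $I\ge2$. A node leads at most $\lfloor n/I^2\rfloor$ epochs and makes fewer than $I^2$ draws in each. It therefore never runs out of unused samples. If $SI^2\le n$, node $1$ leads every epoch and $\mathcal O_s=\emptyset$. In the last case of \eqref{eq:adm},
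\[
N\lfloor n/I^2\rfloor\ge M/(2I^2)\ge SI^2/2\ge S,\qquad|\mathcal O_s|\le SI^2\le M/I^2 .
\]

We can realize the process as follows. Draw a uniform bijection from the slots $[N]\times[n]$ to $[M]$, and let each node open its slots in order whenever it needs an unused sample. Attach the coins defining $J_s$ to the indices $j\in[M]$, independently of the bijection. The history then depends on the bijection only through the opened slots. Given the history, the next slot thus contains a uniform element of $[M]\setminus\mathcal U$. Each $j\notin\mathcal U$ is returned with probability $(1-|\mathcal U|/M)/(M-|\mathcal U|)=1/M$. Each $j\in\mathcal U_{i_s}$ is returned with probability $1/M$ by construction. \qed

\subsection{Proof of Lemma \ref{lem:error}}\label{app:error}
Let $V_s=\sum_{t<I}\E\|x^s_{t+1}-x^s_t\|^2$ and $e^s_t=v^s_t-\nabla f(x^s_t)$. For a local step put $d_j=\nabla f_j(x^s_t)-\nabla f_j(x^s_{t-1})$. By Lemma \ref{lem:draw}, the $I$ draws of this step are conditionally i.i.d., and
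\[
e^s_t-e^s_{t-1}=\xi_t-\frac1M\sum_{j\in\mathcal O_s}d_j ,
\]
where $\xi_t$ is a martingale difference with conditional second moment at most $L^2\|x^s_t-x^s_{t-1}\|^2/I$. By Cauchy--Schwarz and (A1), the last term has squared norm at most
\[
\frac{|\mathcal O_s|}M\cdot\frac1M\sum_j\|d_j\|^2\le\frac{L^2}{I^2}\|x^s_t-x^s_{t-1}\|^2 .
\]
There are fewer than $I$ increments. The sum of the martingale differences and the sum of the biases therefore each have second moment at most $L^2V_s/I$. Hence
\begin{equation}\label{eq:local}
\sum_{t<I}\E\|e^s_t\|^2\le3I\,\E\|e^s_0\|^2+6L^2V_s .
\end{equation}

The error $e^s_0$ is zero when $m$ divides $s$. Otherwise $e^s_0-e^{s-1}_0$ is a martingale difference with second moment at most $\frac{L^2}{pM}\E\|x^s-x^{s-1}\|^2\le\frac{L^2I}{pM}V_{s-1}$. Each increment is present in at most $m-1\le1/p$ epochs, so
\[
I\sum_s\E\|e^s_0\|^2\le\frac{L^2I^2}{p^2M}\sum_sV_s=L^2\sum_sV_s .
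\]
Summing \eqref{eq:local} over $s$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We have $I\le T$, so $SI\le9T$. If $I\ge2$, then $I^2\le n$, and either $9TI\le n$ or $9TI^3\le M$. Thus $(I,S)$ is admissible.

By (A1), $f$ is $L$-smooth. A step $x'=x-\gamma v$ therefore satisfies
\[
f(x')\le f(x)-\frac\gamma2\|\nabla f(x)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x'-x\|^2+\frac\gamma2\|v-\nabla f(x)\|^2 .
\]
Sum over all steps, take expectations and apply Lemma \ref{lem:error}. Since $\frac1{2\gamma}-\frac L2=\frac32L\ge\frac92\gamma L^2$, we obtain $\E\|\nabla f(\hat x)\|^2\le2\Delta/(\gamma SI)\le\epsilon$. All nodes return the same point, so the consensus term is zero. \qed

\section{The Game}
\subsection{Proof of Lemma \ref{lem:cut}}\label{app:cut}
Each of the sets $\cS_r$ and $\cS_{r,i}$ contains a hint $(w,j)$ only if $w$ is open under that set. In particular, prefixes of open words are open.

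We show by induction that $3r$ intervals suffice under $\cS_r$. Only the empty word is open under $\cS_0$. Let $w$ be nonempty and open under $\cS_r$, and let $w'$ be its parent. Some hint $(w',j)$ lies in some $\cS_{r,i}$, so $w'$ is open under $\cS_{r,i}$. Let $w''$ be the longest prefix of $w'$ that is open under $\cS_{r-1}$.

For a longer prefix $u$ of $w'$, no hint $(u,j)$ is in $\cS_{r-1}$. So every such hint in $\cS_{r,i}$ has $j$ at node $i$. Thus $w$ consists of $w''$, at most one letter, a possibly empty interval inside node $i$, and one last letter. \qed

\subsection{Proof of Lemma \ref{lem:rules}}\label{app:rules}
For $1\le x\le M$, let $k[x]$ be the largest integer $k$ with $k\nu(k)\le x$. Maximality gives $x\le C\lambda\,k[x]$.

\textbf{(a)} Use $k=k[n]$ at every word, and let $h=\lfloor n/k\rfloor\le C\lambda$. At least $M-n\ge M/2$ samples lie outside the last $h$ blocks of a word. Among them choose $k'$ disjoint sets of size $\lfloor M/(2k')\rfloor\ge M/(4n)$. Any $h+1$ consecutive blocks are then disjoint and contain more than $n$ samples, so they are not inside one node. By Lemma \ref{lem:cut}, depth $H=h\rho+1$ defeats $R$ rounds.

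\textbf{(b)} Let $Z=\max\{\frac32n,\sqrt{M\rho}\}$, so that $12\rho\le Z\le\frac34M$ and $\kappa=7Z/\rho$. Put $k=k[Z/(12\rho)]$ and $H_1=\lceil Z/k\rceil$. Then $12\rho\le H_1\le\min\{M,C\rho\lambda\}$. The depth is $H=H_1+H_2$, where $H_2=\lceil C_2\rho\lambda\rceil$ and $C_2$ is chosen below.

\emph{First part.} A word of length less than $H_1$ has named fewer than $Z$ samples. Among the other samples choose $k'$ disjoint sets of size $\lfloor M/(4k')\rfloor\ge M/(8k')\ge M/\kappa$. The first $H_1$ blocks $B_1,\dots,B_{H_1}$ of any word are then disjoint.

\emph{Second part.} Call $\sigma:[H]\to[N]\cup\{*\}$ a \emph{schedule} if
\begin{itemize}
\item $[H]$ splits into at most $\rho$ intervals on which $\sigma$ is constant;
\item the value $*$ occurs at most $\rho$ times, and only in $[H_1]$;
\item each node occurs at most $\frac23H_1$ times in $[H_1]$.
\end{itemize}
There are at most $(H(N+1))^\rho$ schedules. An index $e\in[H_1]$ \emph{fits} $\sigma$ at position $s>H_1$ if $\sigma(e)\in\{\sigma(s),*\}$. At most $\frac23H_1+\rho\le\frac34H_1$ indices fit a given schedule at a given position.

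Every letter after position $H_1$ names a single sample, which will lie in some $B_e$. A schedule \emph{survives} a word if, at each such position of the word, this index $e$ fits it. To define the letter at position $s>H_1$, take the indices that fit at most a fraction $7/8$ of the current survivors at $s$. By Markov's inequality there are at least $H_1/7$ of them. If there are no survivors, take all indices. Let the single allowed set be the union of the corresponding blocks. Its size is at least $Z/7\ge M/\kappa$, because $Z^2\ge M\rho$.

Each letter of the second part multiplies the number of survivors by at most $7/8$. Since $\rho\le D$, we have $H(N+1)\le(C_2+2)(MD)^4$. So for a large universal $C_2$, no schedule survives a word of length $H$.

Suppose that such a word is open under $\cS_{R+1}$, and cut it as in Lemma \ref{lem:cut}. Label each interval by the node that contains it, or by $*$ if there is none. The label $*$ goes only to single letters of the first part. A node contains at most $n/k\le\frac23H_1$ of the disjoint blocks $B_e$. The labels therefore form a schedule $\sigma$.

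If the sample at position $s>H_1$ lies in $B_e$ and $\sigma(e)\ne*$, then both $\sigma(e)$ and $\sigma(s)$ are the node holding that sample. So $\sigma$ survives, which is a contradiction.

\textbf{(c)} Every letter names one sample. A schedule is now a placement together with a map $\sigma:[H]\to[N]$ that is constant on each of at most $\rho$ intervals. There are at most $N^M(HN)^\rho$ schedules. A sample fits a schedule at position $s$ if the placement puts it at node $\sigma(s)$, so at most half of the samples fit.

As in (b), allow the samples that fit at most $7/8$ of the survivors. There are at least $M/7$ of them. Since $M<144\rho$, no schedule survives $H=\lceil C\rho\lambda\rceil$ letters for large $C$. By Lemma \ref{lem:cut}, an open word of this length would have a surviving schedule. \qed

\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}
The plan is as follows. A hint reveals a vector that is the sum of a common direction and a private one. Removing the private part takes more oracle calls than the algorithm has. Tensor powers amplify what remains of it, until it determines the next word. We first build a function whose gradients respect a finite family of subspaces. We then make it flat near these subspaces and rotate it at random.

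Fix a $C^\infty$ nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,\frac14]$ and $\psi=1$ on $[\frac12,\infty)$.

\subsection{Registers}
For $A\subseteq[M]$ and $0<\eta\le1$, the \emph{register} $\mathcal R_\eta(A)$ is a space with orthonormal basis $u$ and $z_{j,i}$, for $j\in A$ and $i\in[D]$. Its \emph{atoms} are the linearly independent vectors $g_{j,i}=u+\eta z_{j,i}$. For $J\subseteq[M]$ and $q\in[D]$, define
\[
K(J,q)=\mathrm{span}\{g_{j,i}:j\in J\cap A,\ i\le q\},\qquad
\cL_j=\frac14\sum_{i<D}(z_{j,i}-z_{j,i+1})(z_{j,i}-z_{j,i+1})^\top .
\]
Let $\cL=\sum_{j\in A}\cL_j$. A path Laplacian has norm at most $4$, so $0\preceq\cL\preceq\Id$.

\begin{lemma}\label{lem:reg}
Let $q<D$.
\begin{itemize}
\item[(a)] $\cL_j$ maps $K(J,q)$ into $K(J,q+1)$, and to zero if $j\notin J$.
\item[(b)] $\langle x,\cL x\rangle\ge\eta^2\|x\|^2/(4MD^3)$ for $x\in K(J,q)$.
\item[(c)] The projection of an atom onto $K(J,q)$ is a nonnegative combination of atoms.
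\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $\eta(z_{j,i}-z_{j,i+1})=g_{j,i}-g_{j,i+1}$.

For (b), write $x=\sum\beta_{j,i}g_{j,i}$, where $\beta_{j,D}=0$. Cauchy--Schwarz gives $\beta_{j,i}^2\le D\sum_{i'<D}(\beta_{j,i'}-\beta_{j,i'+1})^2$. Hence $\langle x,\cL x\rangle\ge\eta^2\|\beta\|^2/(4D^2)$. Also $\|x\|^2=(\sum\beta_{j,i})^2+\eta^2\|\beta\|^2\le MD\|\beta\|^2$.

For (c), suppose $K(J,q)$ contains $r$ atoms. Their Gram matrix is $\mathbf1\mathbf1^\top+\eta^2\Id$, and any other atom has inner product $1$ with each of them. Its projection is their sum divided by $r+\eta^2$.
\end{proof}

The atoms of a direct sum are those of its summands. The atoms of a tensor product are the products of atoms. In these spaces $K(J,q)$ denotes the corresponding sum or product of subspaces. Atoms remain linearly independent and have nonnegative inner products, and (c) remains true.

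\subsection{Merging and Reading Registers}
Fix a word $w$, with its $k$, $k'$ and $A_1,\dots,A_{k'}$. Let $\mathcal P$ be its set of groupings, and put
\[
\mathcal B_w=\bigoplus_{c\in[k']}\mathcal R_1(A_c),\qquad\mathcal E_{w,\phi}=\bigotimes_{G\in\phi}\mathcal R_\eta(A_G).
\]
Here $\eta$ is fixed in the next lemma. Let $\tau_0=1/(16M^2D^3)$. For $b=(b_c)\in\mathcal B_w$, a cell $G$ and $j\in A_G$, define
\[
\mu_c=\psi(k'\|b_c\|^2),\qquad\bar\mu=\frac1{k'}\sum_c\mu_c,\qquad\alpha_\phi=\prod_{G\in\phi}\psi\Big(\sum_{c\in G}\mu_c\Big),
\]
\[
\tau_j=\langle b,\cL_jb\rangle,\qquad\tau_G=\sum_{j\in A_G}\tau_j,\qquad\beta_{G,j}=\psi(\tau_G/\tau_0)\,\frac{\tau_j}{\tau_G}.
\]
We take $\beta_{G,j}=0$ if $\tau_G=0$. The \emph{merge map} $\Phi_w:\mathcal B_w\to\bigoplus_\phi\mathcal E_{w,\phi}$ is
\[
\Phi_w(b)=\frac{\psi(\bar\mu)}{\sqrt{|\mathcal P|}}\,(\alpha_\phi\Psi_\phi)_{\phi\in\mathcal P},\qquad
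\Psi_\phi=\bigotimes_{G\in\phi}\Big(u+\eta\sum_{j\in A_G}\beta_{G,j}z_{j,1}\Big).
\]

\begin{lemma}\label{lem:merge}
Let $\eta=(MD)^{-C_1}$ for a large universal $C_1$.
\begin{itemize}
\item[(a)] $\Phi_w$ and its first two derivatives have norm at most $C$ on $\{\|b\|\le2\}$.
\item[(b)] If $q<D$ and $b\in K(J,q)$, then $\Phi_w(b)$ is a nonnegative combination of atoms of $K(J,q)$. If also $\|b_c\|^2=1/k'$ for all $c$, then $\|\Phi_w(b)\|\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The vector $(\beta_{G,j})_j$ vanishes unless $\tau_G\ge\tau_0/4$. So it and its first two derivatives are at most $(MD)^C$. For large $C_1$, each factor of $\Psi_\phi$ has norm at most $1+1/M$, and first two derivatives at most $1/M$. There are $k\le M$ factors, so $\Psi_\phi$ and its first two derivatives are at most $C$.

The gradient of $\bar\mu$ has blocks $2\psi'b_c$. Its Hessian is block diagonal with blocks $2\psi'\Id+4k'\psi''b_cb_c^\top$. Both are bounded by $C$, because $k'\|b_c\|^2\le\frac12$ wherever $\psi''\ne0$.

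It remains to bound the first two derivatives of $\alpha_\phi$ in mean square over $\phi$, at points with $\bar\mu\ge\frac14$. Each is at most $Ck'^3$, which settles $k=1$. Let $k\ge2$ and $\nu=\nu(k)$. The derivatives vanish unless some cell has $\sum_{c\in G}\mu_c\le\frac12\le\nu/8$.

Hoeffding's inequality \cite{hoeffding} says that the mean of $\nu$ values sampled without replacement from a population in $[0,1]$ is at least $t$ below the population mean with probability at most $e^{-2\nu t^2}$. So at most a fraction $ke^{-\nu/32}$ of the groupings have such a cell. The mean square is at most $Ck^7\nu^6e^{-\nu/32}\le C\nu^6e^{-\nu/64}\le C$.

(b) If $\alpha_\phi\ne0$, every cell $G\in\phi$ contains some $c$ with $\|b_c\|^2>1/(4M)$. Lemma \ref{lem:reg}(b) then gives $\tau_G\ge\tau_0$. So $(\beta_{G,j})_j$ is a probability vector, and it is supported on $J$ by Lemma \ref{lem:reg}(a). The factor of $\Psi_\phi$ for $G$ is thus $\sum_{j\in J\cap A_G}\beta_{G,j}g_{j,1}$. In the last case $\psi(\bar\mu)=\alpha_\phi=1$ and $\|\Psi_\phi\|\ge1$.
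\end{proof}

Let $\ell$ be the least integer such that $\Pi=2^\ell\ge4MD^3\eta^{-2}\ln(2M)$. Then $\ell\le C\lambda$. On $\mathcal R_\eta(A_G)^{\otimes\Pi}$, define
\[
E_j=\sum_{e=1}^{\Pi}(\Id-\cL)^{\otimes(e-1)}\otimes\cL_j\otimes\Id^{\otimes(\Pi-e)}\succeq0 .
\]
For a letter $(\phi,B)$, let $E_B=\bigotimes_{j\in B}E_j$. After reordering factors, it acts on $\mathcal E_{w,\phi}^{\otimes\Pi}$.

\begin{lemma}\label{lem:read}
For fixed $w$ and $\phi$, we have $\sum_BE_B\preceq\Id$. If $q<D$ and $X\in K(J,q)$, then $E_BX\in K(J,q+1)$, $E_BX=0$ unless $B\subseteq J$, and $\sum_B\|E_B^{1/2}X\|^2\ge\frac12\|X\|^2$.
\end{lemma}
\begin{proof}
Telescoping gives $\sum_BE_B=\bigotimes_G(\Id-(\Id-\cL)^{\otimes\Pi})\preceq\Id$. The claims on $E_BX$ follow from Lemma \ref{lem:reg}(a). The compression of a tensor product of operators to a tensor product of subspaces is the product of the compressions. By Lemma \ref{lem:reg}(b), the factor for each cell compresses to an operator whose eigenvalues are at least $1-(1-\eta^2/(4MD^3))^\Pi\ge1-1/(2M)$. There are at most $M$ cells.
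\end{proof}

\subsection{The Chain}
\textbf{Levels.} Level $0$ is the constant $x_0=y_\emptyset=1$. For $h=1,\dots,H$, append the following levels in order:
\begin{itemize}
\item a \emph{passive} level $(b_w)_{|w|=h-1}$, with $b_w\in\mathcal B_w$;
\item for $r=0,\dots,\ell$, a level $(X^r_{w,\phi})_{|w|=h-1,\phi}$, with $X^r_{w,\phi}\in\mathcal E_{w,\phi}^{\otimes2^r}$;
\item a level of scalars $(y_w)_{|w|=h}$, whose atoms are the coordinate vectors.
\end{itemize}
The appended levels that are not passive are \emph{active}. The variable is $z=(x_1,\dots,x_{H'})\in\mathcal H$, where $H'=H(\ell+3)\le CH\lambda$.

For a set of hints $\cS$, let $J_w=\{j:(w,j)\in\cS\}$. Let $K(\cS,q)\subseteq\mathcal H$ be the subspace on which every $b_w$ and $X^r_{w,\phi}$ lies in $K(J_w,q)$, and $y_w=0$ unless $w$ is open. Linear independence of the atoms gives
\[
K(\cS,q)\cap K(\cS',q')=K(\cS\cap\cS',\min\{q,q'\}).
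\]

\textbf{Wells.} On an active level, let $\mathcal C$ be the cone generated by the atoms, and write $x_+=P_{\mathcal C}x$. Define
\[
W(x)=\tfrac12\|x\|^2-\chi(\|x_+\|),\qquad
\chi(r)=\begin{cases}r^2,&r\le\frac12,\\ r-\frac14,&r\ge\frac12.\end{cases}
\]
Then $\nabla W(x)=x-2x_+/\max\{1,2\|x_+\|\}$. So $W$ is $3$-smooth and $\|\nabla W(x)-x\|\le1$. Since $x-x_+\perp x_+$,
\begin{equation}\label{eq:W}
\|\nabla W(x)\|^2=\|x-x_+\|^2+\dist(\|x_+\|,\{0,1\})^2 .
\end{equation}
Let $K$ be the part of $K(\cS,q)$ in this level, with $q<D$. By Lemma \ref{lem:reg}(c), $P_K\mathcal C\subseteq\mathcal C$. For $x\in K$, the point $P_Kx_+\in\mathcal C$ is at least as close to $x$ as $x_+$ is. Hence
\begin{equation}\label{eq:cone}
x\in K\quad\Longrightarrow\quad x_+\in K .
\end{equation}

\textbf{Links.} Let $\Phi$ be a smooth map that is bounded by $C$ near the unit sphere, together with its first two derivatives. Put
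\[
\Gamma[\Phi](x,x')=\frac{\|x\|^3\,\langle\Phi(x/\|x\|),x'\rangle}{\|x\|^2+\|x'\|^2},
\]
with value $0$ when $x=0$. The map $\|x\|^3\Phi(x/\|x\|)$ is $C^2$, with $i$-th derivative at most $C\|x\|^{3-i}$ for $i\le2$. So $\Gamma[\Phi]$ is $C^2$ away from the origin, with Hessian at most $C$ on the unit sphere. It is homogeneous of degree two, and is therefore $C$-smooth. Also $\nabla_{x'}\Gamma[\Phi](x,0)=\|x\|\Phi(x/\|x\|)$.

Consecutive levels are joined by a link $\Gamma_t(x_{t-1},x_t)$ of one of four kinds. The sums are over words $w$ of the appropriate length.
\begin{align*}
\text{hint:}&\quad\sum_wy_w\langle\bar g_w,b_w\rangle,\qquad\text{where }\bar g_w=\frac1{a\sqrt{k'}}\sum_{j\in A(w)}g_{j,1}\in\mathcal B_w;\\
\text{merge:}&\quad\sum_w\Gamma[\Phi_w]\big(b_w,(X^0_{w,\phi})_\phi\big);\\
\text{square:}&\quad\sum_{w,\phi}\Gamma[x\mapsto x\otimes x]\big(X^{r-1}_{w,\phi},X^r_{w,\phi}\big);\\
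\text{read:}&\quad\sum_{w,\phi,B}\Gamma[1]\big(E_B^{1/2}X^\ell_{w,\phi},\ y_{w(\phi,B)}\big).
\end{align*}
Each link is $C$-smooth. For the first three kinds this holds because the summands use disjoint variables, and $1\le\|\bar g_w\|\le\sqrt2$. For the last kind we also use $\sum_BE_B\preceq\Id$. Each link vanishes when either argument is zero, so
\begin{equation}\label{eq:link}
\|\nabla_x\Gamma_t(x,x')\|\le C\|x'\|,\qquad\|\nabla_{x'}\Gamma_t(x,x')\|\le C\|x\|,\qquad|\Gamma_t(x,x')|\le C\|x\|\|x'\| .
\end{equation}
Define
\[
F(z)=\Lambda\sum_{t\text{ active}}W(x_t)+\frac12\sum_{t\text{ passive}}\|x_t\|^2-\sum_{t=1}^{H'}\Gamma_t(x_{t-1},x_t).
\]
Let $F_0$ be the same expression without the hint links.

\begin{lemma}\label{lem:chain}
There are universal constants $\Lambda$ and $\gamma_0\in(0,1]$ for which the following hold.
\begin{itemize}
\item[(a)] $F$ and $F_0$ are $C$-smooth, $F(0)=0$, $F\ge-CH'$, and $\langle\nabla F(z),z\rangle\ge\frac12\|z\|^2-CH'$.
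\item[(b)] For $q<D$, $\nabla F_0$ maps $K(\cS,q)$ into $K(\cS,q+1)$.
\item[(c)] If $q<D$ and no word of length $H$ is open under $\cS$, then $\|\nabla F\|\ge\gamma_0$ on $K(\cS,q)$.
\end{itemize}
\end{lemma}
\begin{proof}
In this proof $C$ and $O(\cdot)$ do not depend on $\Lambda$.

(a) Each level occurs in at most two links, which gives smoothness. No two passive levels are adjacent. By \eqref{eq:link} and Young's inequality, both $\sum_t|\Gamma_t|$ and $\sum_t|\langle\nabla\Gamma_t,z\rangle|$ are at most
\[
\frac12\sum_{t\text{ passive}}\|x_t\|^2+C\sum_{t\text{ active}}\|x_t\|^2+C .
\]
Now use $W(x)\ge\frac14\|x\|^2-1$ and $\langle\nabla W(x),x\rangle\ge\frac12\|x\|^2-\frac12$, and take $\Lambda$ large.

(b) The wells are covered by \eqref{eq:cone}. We check the three kinds of links.
\begin{itemize}
\item A merge term depends on $b$ only through the forms $\|b_c\|^2$ and $\langle b,\cL_jb\rangle$. Its gradient in $b$ is a combination of the vectors $b_c$ and $\cL_jb$, so Lemma \ref{lem:reg}(a) applies. Its gradient in the second argument is a combination of that argument and $\Phi_w(b/\|b\|)$, so Lemma \ref{lem:merge}(b) applies. Both gradients vanish if $b=0$.
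\item For a square term at $(X,X')$, the gradient in $X'$ is a combination of $X'$ and $X\otimes X$. The gradient in $X$ is a combination of $X$ and the two contractions of $X'$ with $X$.
\item For a read term, the gradient in $X$ is a multiple of $E_BX$. If $w(\phi,B)$ is not open, then $E_B^{1/2}X=0$ and the derivative in $y_{w(\phi,B)}$ vanishes. Lemma \ref{lem:read} covers both.
\end{itemize}

(c) Suppose $z\in K(\cS,q)$ and $\|\nabla F(z)\|<\gamma_0$. Let $\theta$ be the largest norm among level $0$ and the active levels. By \eqref{eq:link}, passive levels satisfy
\begin{equation}\label{eq:passive}
\|x_t\|\le\gamma_0+C(\|x_{t-1}\|+\|x_{t+1}\|)\le C\theta .
\end{equation}
Active levels therefore satisfy $\Lambda\|\nabla W(x_t)\|\le C\theta$. This gives $\theta\le1+C\theta/\Lambda$, so $\theta\le2$ for large $\Lambda$.

Put $\delta=\gamma_0+1/\Lambda$. By \eqref{eq:W}, each active level is of one of two types. It is \emph{low} if $\|x_t\|=O(\delta)$. It is \emph{high} if $\|x_t-(x_t)_+\|=O(\delta)$ and $\|(x_t)_+\|=1+O(\delta)$. We count level $0$ as high, with $(x_0)_+=1$. The last level is zero, hence low. Let $t$ be the last high level, and let $t'\in\{t+1,t+2\}$ be the next active level.

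The maps $\Theta_i(x)=\nabla_{x'}\Gamma_i(x,0)$ are $C$-Lipschitz. Define
\[
e=\Theta_{t+1}((x_t)_+)\ \text{ if }t'=t+1,\qquad e=\Theta_{t+2}\big(\Theta_{t+1}((x_t)_+)\big)\ \text{ if }t'=t+2 .
\]
Then $e$ lies in the cone of level $t'$, and $\|e\|\ge\|(x_t)_+\|/\sqrt2\ge\frac12$. There are three cases.
\begin{itemize}
\item A square link acts on each block as $X\mapsto X\otimes X/\|X\|$.
\item A read link gives the entries $\|E_B^{1/2}X\|$, and \eqref{eq:cone} lets us apply Lemma \ref{lem:read}.
\item A hint link followed by a merge link gives the blocks $(y_w)_+\|\bar g_w\|\Phi_w(\bar g_w/\|\bar g_w\|)$. The $k'$ components of $\bar g_w\in K([M],1)$ have equal norms, so Lemma \ref{lem:merge}(b) applies.
\end{itemize}

If $t'=t+2$, the small gradient in the passive level gives $x_{t+1}=\Theta_{t+1}(x_t)+O(\delta)$. In both cases, since $x_{t'}$ is low, the gradient of $\Gamma_{t'}$ in $x_{t'}$ is $e+O(\delta)$. The level after $t'$, if there is one, has norm $O(\delta)$, either because it is low or by \eqref{eq:passive}. Hence
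\[
-\nabla_{x_{t'}}F(z)=e-\Lambda\nabla W(x_{t'})+O(\delta).
\]
At a low point, $-\nabla W(x)=x_+-(x-x_+)$. We have $\langle x_+,e\rangle\ge0$ because atoms have nonnegative inner products. We have $\langle x-x_+,e\rangle\le0$ because $x_+$ is the projection onto the cone. Taking the inner product with $e/\|e\|$ yields $\gamma_0\ge\frac12-C\delta$. This is false for small $\gamma_0$ and large $\Lambda$.
\end{proof}

\subsection{Flattening}
For every $\varsigma>0$ there is a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, has bounded support, and satisfies $|r\zeta'(r)|\le\varsigma$ and $|r^2\zeta''(r)|\le\varsigma$. One example is $\psi(-\varsigma'\ln r)$ with $\varsigma'$ small. We call $\zeta$ a \emph{$\varsigma$-cutoff}. Rescaling its argument gives another $\varsigma$-cutoff.

\begin{lemma}\label{lem:flat}
Let $h$ be $\beta$-smooth on a Euclidean space, with $\beta>0$. Let $\mathcal K$ be a finite family of subspaces that is closed under intersection, and put $K^+=\mathrm{span}(K\cup\nabla h(K))$. For every $\delta>0$, there are $r_0>0$ and a $2\beta$-smooth $\tilde h$ such that $|\tilde h-h|\le\delta$, $\|\nabla\tilde h-\nabla h\|\le\delta$, and
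\begin{equation}\label{eq:flat}
\tilde h(x)=\tilde h(P_{K^+}x)\qquad\text{whenever }K\in\mathcal K\text{ and }\dist(x,K)<r_0 .
\end{equation}
The identity also holds with any larger subspace in place of $K^+$.
\end{lemma}
\begin{proof}
The subspaces $K^+$ stay fixed throughout, and $J\subseteq K$ implies $J^+\subseteq K^+$. Projecting onto a subspace that contains $K$ does not increase the distance to $K$. This shows that \eqref{eq:flat} implies the last claim.

We treat the members of $\mathcal K$ in order of nondecreasing dimension, and modify $h$ once for each. We maintain two properties of the current $h$:
\begin{itemize}
\item[(i)] $\nabla h(K')\subseteq K'^+$ for all $K'\in\mathcal K$;
\item[(ii)] identity \eqref{eq:flat} holds for all treated subspaces, with some radius $r>0$.
\end{itemize}
To treat $K$, put $g=h\circ P_{K^+}-h$ and $\varrho(x)=\dist(x,K)$. Replace $h$ by $h'=h+\zeta(\varrho)g$, where $\zeta$ is a $\varsigma$-cutoff supported in $[0,r')$.

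By (i), $g$ and $\nabla g$ vanish on $K$. So $|g|\le\beta\varrho^2$ and $\|\nabla g\|\le2\beta\varrho$. The gradient of $h'$ is locally Lipschitz. Almost everywhere, its derivative is a convex combination of the Hessians of $h$ and $h\circ P_{K^+}$, plus terms of norm at most $5\beta\varsigma$. So small $\varsigma$ and $r'$ make the changes in value and gradient, and the increase in the smoothness constant, as small as we wish. There are finitely many steps, so it remains to check (i) and (ii) for $h'$.

Suppose $K'\not\supseteq K$. Then $J=K\cap K'$ has already been treated. If $\dist(x,J)<r$, then (ii) gives $h(P_{K^+}x)=h(P_{J^+}x)=h(x)$, so $g(x)=0$. For small $r'\le r$, any point within $r'$ of both $K$ and $K'$ is within $r$ of $J$, by equivalence of norms on $J^\perp$. Hence $h'=h$ within distance $r'$ of $K'$. This preserves (i) for $K'$. It also preserves (ii) with radius $r'$, since no subspace treated earlier contains $K$.

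Suppose $K'\supseteq K$ and $x\in K'$. Then $\nabla h'(x)$ is a combination of $\nabla h(x)$, a vector of $K^+$, and $x-P_Kx$. All three lie in $K'^+$, so (i) holds. Finally, near $K$ we have $\zeta=1$ and $h'=h\circ P_{K^+}$. This gives (ii) for $K$, after shrinking the radius.
\end{proof}

\subsection{The Sample Functions}
Apply Lemma \ref{lem:flat} to $h(z)=F_0(z)-\frac12\|z\|^2$ and the family of all $K(\cS,q)$ with $q<D$. This gives $\tilde h$, and $K(\cS,q)^+\subseteq K(\cS,q+1)$ by Lemma \ref{lem:chain}(b). Apply it also to $(s,t)\mapsto st$ on $\R^2$ and the single subspace $\{0\}$. This gives a $2$-smooth function $\omega$ that is constant near the origin. Define
\[
h_j(z)=\tilde h(z)-\sum_{w:\,j\in A(w)}\frac M{a\sqrt{k'}}\,\omega\big(y_w,\langle g_{j,1},b_w\rangle\big),
\]
where $a$ and $k'$ are those of $w$. These functions do not depend on the placement. For small $\delta$, the function $\tilde F=\frac12\|z\|^2+\frac1M\sum_jh_j$ is within $\gamma_0/2$ of $F$, in value and in gradient.

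Terms with different $w$ use disjoint variables. The term for $j\in A_c$ uses only $y_w$ and $b_{w,c}$. Therefore
\begin{align}
\frac1M\sum_j\|\nabla h_j(z)-\nabla h_j(z')\|^2
&\le C\|z-z'\|^2+C\sum_w\sum_{c\in[k']}\frac M{ak'}\big(|y_w-y'_w|^2+\|b_{w,c}-b'_{w,c}\|^2\big)\notag\\
&\le C\kappa\|z-z'\|^2 .\label{eq:mss}
\end{align}

There is also an $r_0>0$ with the following property. For any placement, if node $i$ holds $j$ and $q<D$, then
\begin{equation}\label{eq:locality}
h_j(z)=h_j\big(P_{K(\cS_{r,i},q+1)}z\big)\qquad\text{whenever }\dist\big(z,K(\cS_{r,i},q)\big)<r_0 .
\end{equation}
For $\tilde h$, this is Lemma \ref{lem:flat}. If $w$ is open under $\cS_{r,i}$ and $j\in A(w)$, then $(w,j)\in\cS_{r,i}$. The projection then preserves both arguments of $\omega$. If $w$ is not open, then $y_w$ and $b_w$ vanish on $K(\cS_{r,i},q+1)$, and the term is constant nearby.

Let $U:\mathcal H\to\R^d$ be a linear isometry. Let $\zeta$ be a $\varsigma$-cutoff that equals $1$ on $[0,R_0]$ and $0$ on $[R_1,\infty)$. Define
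\[
\hat F_j(x)=\tfrac12\|x\|^2+\zeta(\|x\|)\,h_j(U^\top x),\qquad\hat F=\frac1M\sum_j\hat F_j .
\]
We take $\varsigma\sqrt\kappa$ small and $R_0$ large, independently of $d$ and $U$.

For $\|x\|\ge R_0$, \eqref{eq:mss} bounds the root mean squares over $j$ of $\|\nabla h_j(U^\top x)\|$ and $|h_j(U^\top x)|$ by $C\sqrt\kappa\|x\|$ and $C\sqrt\kappa\|x\|^2$. By the product rule, the $\hat F_j$ satisfy (A1) with a constant $\hat L=C\sqrt\kappa$. With $z=U^\top x$,
\[
\hat F(x)=(1-\zeta)\tfrac12\|x\|^2+\zeta\big[\tilde F(z)+\tfrac12\|x-Uz\|^2\big].
\]
Lemma \ref{lem:chain}(a) now gives $\hat F(0)-\inf\hat F\le CH'$. For $\|x\|\ge R_0$ it also gives
\[
\langle\nabla\hat F(x),x\rangle\ge\tfrac12\|x\|^2-CH'-\|x\|-C\varsigma\sqrt\kappa\|x\|^2\ge\|x\| .
\]
For $\|x\|<R_0$ we have $U^\top\nabla\hat F(x)=\nabla\tilde F(z)$. Thus
\begin{equation}\label{eq:big}
\|\nabla\hat F(x)\|\ge1\ \text{ if }\|x\|\ge R_0,\qquad
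\|\nabla\hat F(x)\|\ge\|\nabla F(U^\top x)\|-\frac{\gamma_0}2\ \text{ otherwise.}
\end{equation}

\subsection{Random Rotation and Scaling}
Choose $U$ uniformly at random. Fix a placement and the randomness of an $(R,Q)$-algorithm. The sets $\cS_{r,i}$ are then deterministic.

Consider a surrogate run. In it, the $e$-th call of node $i$ in phase $r$ has index $q=(r-1)Q+e$. It is answered using $UP_{K(\cS_{r,i},q+1)}$ in place of $U$ in the formula for $\hat F_j$. By induction, its query point $x$ is a function of the restriction of $U$ to $K=K(\cS_{r,i},q)$. Likewise, the output is a function of the restriction of $U$ to $K=K(\cS_{R+1},(R+1)Q+1)$. All these indices are less than $D$.

Given the restriction of $U$ to $K$, the image of a unit vector orthogonal to $K$ is uniform on the unit sphere of $(UK)^\perp$. By Markov's inequality, each query point and the output satisfy
\[
\Pr\big[\|x\|\le R_1\text{ and }\dist(U^\top x,K)\ge r_0\big]\le\frac{R_1^2\dim\mathcal H}{r_0^2\,(d-\dim\mathcal H)} .
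\]
There are at most $ND$ such points. For large $d$, with probability at least $\frac12$ none of these events occurs.

In that case the surrogate run equals the true run. Indeed, answers at $\|x\|>R_1$ do not depend on $U$. The other answers agree by \eqref{eq:locality}, which holds on an open set and so also covers gradients.

The rule defeats $R$ rounds, so Lemma \ref{lem:chain}(c) applies to the subspace of the output. We may take $r_0$ so small that $\|\nabla F\|\ge\frac34\gamma_0$ within distance $r_0$ of that subspace. Then \eqref{eq:big} gives $\|\nabla\hat F(\hat x)\|\ge\gamma_0/4$ with probability at least $\frac12$. Averaging over placements and the algorithm's randomness, we find a fixed $U$ with
\[
\E\|\nabla\hat F(\hat x)\|^2\ge\gamma_0^2/32 .
\]

Finally, put $s=8\sqrt\epsilon/\gamma_0$, $\beta=L/\hat L$, $x^0=0$, and
\[
f_j(x)=\frac{s^2}\beta\,\hat F_j\Big(\frac{\beta x}s\Big).
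\]
These functions satisfy (A1). Their initial gap is at most $Cs^2H'/\beta\le C\epsilon\sqrt\kappa H\lambda/L$, which is at most $\Delta$ under the hypothesis of the lemma. An $(R,Q)$-algorithm for $(f_j)$ is, after rescaling, one for $(\hat F_j)$. So for a suitable $U$ its output satisfies $\E\|\nabla f(\hat x)\|^2\ge s^2\gamma_0^2/32=2\epsilon$, and it does not succeed. \qed

\end{document}
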